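# Kernel quadrature with DPPs: eigenvalue rates without symmetry, and the exact asymptotic error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the quadrature rule of Belhadji, Bardenet and Chainais, whose $N$ nodes form a projection determinantal point process (DPP) built on the leading eigenfunctions of an RKHS kernel. The best published bound on its mean squared worst-case error has the order of the spectral tail $\sum_{m>N}\sigma_m$. We prove a bound, for every kernel and every moment of the error, that compares the intensity of the DPP with the ridge leverage function. It gives the optimal order $\sigma_{N+1}$ under a scaling condition, which holds for any Sobolev kernel on a bounded Lipschitz domain with any doubling measure. For Matérn-type kernels and continuous densities, we then determine the error exactly: the squared error is asymptotic to $\kappa_{s,d}\,\sigma_{N+1}\|g\|^2$, where $\kappa_{s,d}$ depends only on the smoothness and the dimension.

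## 1 Introduction

Many computations in statistics and machine learning reduce to an approximation
$$\int_{\mathcal X} f g\,\mathrm d\omega\approx\sum_{j\in[N]}w_jf(x_j),\tag{1}$$
where $g$ is known and $f$ is accessed through its values. When $f$ lies in a reproducing kernel Hilbert space (RKHS), the best weights solve a linear system, and the difficulty is to choose the nodes.

Belhadji, Bardenet and Chainais [4] draw the nodes from a projection DPP tied to the kernel. They bound the mean squared worst-case error by a quantity of order at least $Nr_N$, where $r_N=\sum_{m>N}\sigma_m$ is the tail of the spectrum. Belhadji [3] lowered this to $4r_N$. The experiments of both papers point to the order $\sigma_{N+1}$, which is $N$ times smaller in Sobolev spaces.

We improve the main theorem of [4] in two stages, keeping the same nodes and weights. Theorem 1 is a non-asymptotic bound for arbitrary kernels. It implies both earlier bounds, controls all moments, and yields the order $\sigma_{N+1}$ for a large class of kernels and measures, with no symmetry and no formula for the eigenfunctions. Theorem 2 goes beyond rates. For Matérn-type kernels, the squared error divided by $\sigma_{N+1}\|g\|_\omega^2$ converges to a constant that does not depend on the domain, the density, the length scale or $g$.

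Section 2 surveys earlier bounds and Section 3 collects what we need about DPPs. Section 4 states the results and outlines their proofs, which are completed in the appendices. Section 5 treats examples.

**Notation.** The setting is that of [4]. The Borel probability measure $\omega$ has full support in $\mathcal X$, and $\langle\cdot,\cdot\rangle_\omega$ is the inner product of $\mathbb L_2(\omega)$. The kernel $k$ is continuous and positive semi-definite, with integrable diagonal. Its RKHS $\mathcal F$ is infinite-dimensional and dense in $\mathbb L_2(\omega)$. The integral operator $\boldsymbol\Sigma$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and orthonormal eigenfunctions $e_m$, with ties broken arbitrarily, and $(\sqrt{\sigma_m}e_m)$ is an orthonormal basis of $\mathcal F$. On $\mathbb R^d$, $B(z,r)$ is an open ball, $\|\cdot\|_2$ is the Lebesgue norm, and $|u|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\hat u(\xi)|^2\mathrm d\xi$. Constants $c,C>0$ may change from line to line and never depend on $N$.

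## 2 Related work on kernel-based quadrature

Let $\mu_g=\boldsymbol\Sigma g$. For nodes $\boldsymbol x$ and optimal weights $\hat{\boldsymbol w}$, the residual $f_{\boldsymbol x}=\mu_g-\sum_j\hat w_jk(x_j,\cdot)$ is the orthogonal projection of $\mu_g$ onto the functions of $\mathcal F$ that vanish at the nodes. The squared worst-case error of (1) is therefore
$$\mathcal E_N(g)=\|f_{\boldsymbol x}\|_{\mathcal F}^2=\langle f_{\boldsymbol x},g\rangle_\omega=\max\big\{\langle f,g\rangle_\omega^2:\ \|f\|_{\mathcal F}\le1,\ f|_{\boldsymbol x}=0\big\}.\tag{2}$$

### 2.1 Determinantal nodes

For the DPP of Section 3 and $\|g\|_\omega\le1$, Theorem 1 of [4] states that
$$\mathbb E\,\mathcal E_N(g)\le2\sigma_{N+1}+2\Big(\sum_{n\le N}|\langle g,e_n\rangle_\omega|\Big)^2\sum_{\ell=1}^N\frac{\sigma_1}{\ell!^2}\Big(\frac{Nr_N}{\sigma_1}\Big)^\ell.\tag{3}$$
Through a comparison with the Ermakov–Zolotukhin weights, [3, Theorem 4] gives $\mathbb E\,\mathcal E_N(g)\le4r_N\|g\|_\omega^2$. To our knowledge this is the best published bound for the rule; see also [6, Table 1].

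Better rates are known for other nodes. Continuous volume sampling attains $\mathcal O(\sigma_N)$ for polynomial or geometric spectra [5], and subsampled designs attain the order $r_{cN}/N$ [10, 16].

### 2.2 Leverage scores and independent nodes

For $t>0$, put $\|f\|_t^2=\|f\|_\omega^2+t\|f\|_{\mathcal F}^2$. The ridge leverage function is
$$q_t(x)=\sum_m\frac{\sigma_m}{\sigma_m+t}e_m(x)^2=\sup_{f\in\mathcal F\setminus\{0\}}\frac{f(x)^2}{\|f\|_t^2}.\tag{4}$$
The variational form and its asymptotics are studied in [17]. Bach [2] showed that $\mathcal O(d_t\log d_t)$ independent nodes with density $q_t/d_t$, where $d_t=\int q_t\,\mathrm d\omega$, give a squared error of at most $4t$ with high probability. In isotropic Sobolev spaces on convex domains, independent uniform nodes lose no logarithm [12].

## 3 Projection determinantal point processes

Let $\mathcal A_M$ be the antisymmetric subspace of $\mathbb L_2(\omega^{\otimes M})$. It has the orthonormal basis $\psi_T=(M!)^{-1/2}\det(e_t(x_j))_{t\in T,j\in[M]}$, indexed by the sets $T\subset\mathbb N^*$ of size $M$. Write $\psi=\psi_{[N]}$.

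From now on, **the nodes have density $\psi^2$** with respect to $\omega^{\otimes N}$. They form the projection DPP with kernel $\mathfrak K(x,y)=\sum_{n\le N}e_n(x)e_n(y)$. Its correlation functions are $\det(\mathfrak K(x_i,x_j))$. The number of nodes in a set $B$ is a sum of independent Bernoulli variables [11], so that
$$\mathbb P(\boldsymbol x\cap B=\emptyset)\le\exp\Big(-\int_B\mathfrak K(x,x)\,\mathrm d\omega(x)\Big).\tag{5}$$

We use the exterior-algebra description of DPPs, as in [14]. For $v\in\mathbb L_2(\omega)$, define $a(v):\mathcal A_M\to\mathcal A_{M-1}$ by $a(v)\Theta=\sqrt M\int v(x)\Theta(x,\cdot)\,\mathrm d\omega(x)$. Up to a sign, $a(e_j)$ removes $j$ from the index set of $\psi_T$ and its adjoint inserts $j$. Both return zero when this is impossible. Working in a basis that starts with $v/\|v\|_\omega$ gives
$$\|a(v)\Theta\|^2+\|a(v)^*\Theta\|^2=\|v\|_\omega^2\|\Theta\|^2.\tag{6}$$

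Finally, $\Xi$ denotes the stationary DPP on $\mathbb R^d$ with kernel $(2\pi)^{-d}\int_{|\xi|\le1}e^{i\xi\cdot(x-y)}\mathrm d\xi$. For $d=1$, it is the sine process of intensity $1/\pi$.

## 4 Kernel quadrature with projection DPPs

### 4.1 Main results

For $n\in[N]$, define
$$\tau_n=\inf\big\{t>0:\ 3n\,q_t(x)\le\mathfrak K(x,x)\text{ for }\omega\text{-a.e. }x\big\},\qquad\Lambda_N=\max_{n\in[N]}2^{-n}\tau_n,$$
with $\inf\emptyset=\infty$. The $\tau_n$ are positive and non-decreasing, and each finite infimum is attained.

**Theorem 1.** *For every kernel, every $N\ge1$ and every $g\in\mathbb L_2(\omega)$,*
$$\mathbb E\,\mathcal E_N(g)\le\sum_m\min(\sigma_m,\,r_N,\,\Lambda_N)\,\langle g,e_m\rangle_\omega^2.\tag{7}$$
*Moreover, for every integer $\ell\ge1$,*
$$\mathbb E\,\mathcal E_N(g)^\ell\le5^\ell\,\|g\|_\omega^{2\ell}\max_{n\in[N]}(3/4)^n\tau_n^\ell.\tag{8}$$

Even without $\Lambda_N$, (7) implies (3) and the bound of [3]. That part is essentially due to [3], and the gain comes from $\Lambda_N$. To estimate it, we only need to know how $q_t$ scales with $t$.

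**Assumption 1.** There are $A\ge1$ and $0<\alpha\le\beta<1$ such that, for a.e. $x$ and all $0<t'\le t\le\sigma_1$,
$$A^{-1}(t/t')^\alpha q_t(x)\le q_{t'}(x)\le A(t/t')^\beta q_t(x).$$

This condition never compares the values of $q_t$ at two different points.

**Corollary 1.** *Under Assumption 1, there is $C=C(A,\alpha,\beta)$ such that, for all $N$, $\ell$ and $g$,*
$$\big(\mathbb E\,\mathcal E_N(g)^\ell\big)^{1/\ell}\le C\,\ell^{1/\alpha}\sigma_{N+1}\|g\|_\omega^2.$$
*In particular, $\mathcal E_N(g)\le eC\ell^{1/\alpha}\sigma_{N+1}\|g\|_\omega^2$ with probability at least $1-e^{-\ell}$. Conversely, for any distribution of $N$ nodes, some $g$ of unit norm has mean squared error at least $\sigma_{N+1}/C$.*

The exact asymptotics require the RKHS norm to agree with $|\cdot|_s$ at small scales, away from the boundary.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ contains an open set $\Omega$ of full measure on which $\omega$ has a continuous positive density $p$. There is $s>d/2$ such that the following holds, possibly after multiplying $k$ by a constant. For every $\delta>0$ and every $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, there is $M$ such that, for all $f\in\mathcal F$ and $u\in H^s(\mathbb R^d)$,
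$$|\zeta f|_s^2\le(1+\delta)\|f\|_{\mathcal F}^2+M\|f\|_\omega^2,\qquad\|\zeta u\|_{\mathcal F}^2\le(1+\delta)|u|_s^2+M\|u\|_2^2.\tag{9}$$

Rescaling $k$ changes neither the DPP nor $\mathcal E_N(g)/\sigma_{N+1}$. To describe the limit of this ratio, define, for $\gamma>0$, $\phi\in\mathbb L_2(\mathbb R^d)$ and a finite $Y\subset\mathbb R^d$,
$$J_\gamma(\phi,Y)=\max\Big\{\Big(\int\phi u\Big)^2:\ |u|_s^2+\gamma\|u\|_2^2\le1,\ u|_Y=0\Big\}.$$
Fix a real $\chi\in C_c^\infty(B(0,1))$ with $\|\chi\|_2=1$. Put $\chi_L=L^{-d/2}\chi(\cdot/L)$ and
$$\kappa(\gamma,L)=\mathbb E\,J_\gamma\big(\chi_L,\ \Xi\cap B(0,L)\big).$$

**Theorem 2.** *For $s>d/2$, $\kappa(\gamma,L)$ has a limit $\kappa_{s,d}\in(0,\infty)$ as $\gamma\to0$ and $\gamma L^{2s}\to\infty$. Under Assumption 2, for every $g\in C_c(\Omega)$,*
$$\frac{\mathcal E_N(g)}{\sigma_{N+1}}\xrightarrow[N\to\infty]{}\kappa_{s,d}\,\|g\|_\omega^2\quad\text{in probability}.\tag{10}$$
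*Under Assumptions 1 and 2 together, (10) holds for every $g\in\mathbb L_2(\omega)$, and also in $L^\ell$ for every finite $\ell$.*

### 4.2 Bounding the approximation error under the DPP

The proof of Theorem 1 does not use the weights. It only uses that the residual vanishes at the nodes.

#### 4.2.1 Splitting the residual into levels

Call a function $\Psi\in\mathcal F\otimes\mathcal A_N$, from $\mathcal X^N$ to $\mathcal F$, *admissible* if $\Psi(\boldsymbol x)(x_1)=0$ for a.e. $\boldsymbol x$. Expand it as $\Psi=\sum_Tf_T\otimes\psi_T$, and define its $n$-th *level* by
$$\Psi_n=\sum_{|T\setminus[N]|=n}f_T\otimes\psi_T,\qquad0\le n\le N.$$
We write $\|\Psi\|_{\mathcal F}^2=\sum_T\|f_T\|_{\mathcal F}^2$, and similarly for $\|\cdot\|_\omega$ and $\|\cdot\|_t$. Let $\Pi$ be the projection of $\mathbb L_2(\omega)$ onto $\mathrm{Span}(e_n)_{n\le N}$.

**Proposition 1.** *If $\Psi$ is admissible, then $\|\Pi f_{[N]}\|_\omega^2\le r_N\|\Psi_1\|_{\mathcal F}^2$. If moreover $\tau_N<\infty$, then*
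$$\|\Psi_0\|_\omega^2\le\sum_{m=1}^N2^{-m}\tau_m\|\Psi_m\|_{\mathcal F}^2,\qquad\|\Psi_n\|_\omega^2\le\frac32\sum_{m=n}^N2^{n-m}\tau_m\|\Psi_m\|_{\mathcal F}^2\quad(n\ge1).\tag{11}$$

The proof, in Appendix B.1, shows that vanishing at the nodes ties each level to the next. Recursions over levels are familiar from the resolvent method for particle systems [13] and from particle–hole expansions of an impurity in a Fermi gas [8].

#### 4.2.2 Taking the expectation

The function $\Psi(\boldsymbol x)=\psi(\boldsymbol x)f_{\boldsymbol x}$ is admissible, and its coefficient $f_{[N]}$ is $\bar f=\mathbb Ef_{\boldsymbol x}$. By (2), both $\langle\bar f,g\rangle_\omega$ and $\|\Psi\|_{\mathcal F}^2$ equal $\mathbb E\,\mathcal E_N(g)$. Hence
$$\mathbb E\,\mathcal E_N(g)=2\langle\bar f,g\rangle_\omega-\|\bar f\|_{\mathcal F}^2-\sum_{n\ge1}\|\Psi_n\|_{\mathcal F}^2.$$
By Proposition 1, the last sum is at least $\|\bar f\|_\omega^2/\Lambda_N$, and also at least $\|\Pi\bar f\|_\omega^2/r_N$. Insert either bound and maximize over each coefficient $\langle\bar f,e_m\rangle_\omega$. Since $\sigma_m\le r_N$ for $m>N$, this proves (7). Appendices B.2 and B.3 prove (8) and Corollary 1.

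### 4.3 Identifying the limit

Suppose that Assumption 2 holds and fix $g\in C_c(\Omega)$. Set $\phi=gp$, $\lambda=\sigma_{N+1}$ and $\varepsilon=\lambda^{1/(2s)}$. We first show that, at scale $\varepsilon$, the nodes look like a dilation of $\Xi$. For Schrödinger operators, such limits are established in [9].

**Lemma 1.** *If $z_N\to z\in\Omega$, then for all $x,y\in\mathbb R^d$,*
$$\varepsilon^dp(z)\,\mathfrak K(z_N+\varepsilon x,z_N+\varepsilon y)\to(2\pi)^{-d}\int_{|\xi|^{2s}\le p(z)}e^{i\xi\cdot(x-y)}\mathrm d\xi.$$
*In particular, on each compact subset of $\Omega$, $\mathfrak K(x,x)\asymp\varepsilon^{-d}$ for large $N$.*

Next, we replace the error by a penalized version.

**Lemma 2.** *For each $\gamma>0$, $J_{\gamma/\lambda}(\phi,\boldsymbol x)\le(1+o(1))\mathcal E_N(g)$, with a deterministic $o(1)$. For each $\delta>0$ and all small enough $\gamma$,*
$$\limsup_{N}\ \mathbb P\Big(\mathcal E_N(g)^{1/2}>(1+\delta)J_{\gamma/\lambda}(\phi,\boldsymbol x)^{1/2}+\delta\lambda^{1/2}\Big)\le\delta.$$

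The penalized error is nearly additive over windows, whatever the nodes are.

**Lemma 3.** *Let $\eta=(2\pi)^{-d}\int\big(1+|\xi|L^{-1}\gamma^{-1/(2s)}\big)^{2s}|\hat\chi(\xi)|^2\mathrm d\xi$, which tends to $1$ as $\gamma L^{2s}\to\infty$. For every $\phi\in\mathbb L_2(\mathbb R^d)$ and every finite $Y$,*
$$\eta^{-1}J_\gamma(\phi,Y)\le\int J_\gamma\big(\chi_L(\cdot-z)\phi,\ Y\cap B(z,L)\big)\mathrm dz\le\eta\,J_\gamma(\phi,Y).$$

Put $Y_z=\varepsilon^{-1}(\boldsymbol x-z)\cap B(0,L)$ and $F_N=\int J_\gamma(\chi_L\,\phi(z+\varepsilon\,\cdot),Y_z)\,\mathrm dz$. Apply Lemma 3 with parameters $(\gamma/\lambda,\varepsilon L)$, which give the same $\eta$, and dilate each window by $1/\varepsilon$. This yields
$$\eta^{-1}F_N\le\lambda^{-1}J_{\gamma/\lambda}(\phi,\boldsymbol x)\le\eta F_N.\tag{12}$$
The last ingredient is a law of large numbers.

**Proposition 2.** *For fixed $\gamma$ and $L$, $F_N$ converges in probability to*
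$$I(\gamma,L)=\int g(z)^2\,\kappa\big(\gamma/p(z),\ L\,p(z)^{1/(2s)}\big)\,\mathrm d\omega(z).$$

Appendices B.4 to B.8 prove these statements and deduce Theorem 2.

### 4.4 Discussion

The proof of (11) does not use that $\mathfrak K$ is built from eigenfunctions. The bounds involving $\tau_n$ thus hold for every projection DPP of rank $N$. In particular, Corollary 1 survives approximate eigenfunctions, with a larger constant, as long as the intensity stays above a fixed multiple of $\mathfrak K(x,x)$.

The results have limits. They concern each fixed $g$, not a supremum over $g$ inside the expectation. The quantity $\Lambda_N$ can exceed $r_N$, and for the Gaussian kernel we claim no better order than that of [3]. Theorem 2 comes with no speed of convergence.

## 5 Examples

### 5.1 The periodic Sobolev space and the Korobov space

Consider the kernels $k_s(x,y)=1+\sum_{m\ge1}m^{-2s}\cos2\pi m(x-y)$ on $[0,1]$ and their tensor powers, which are simulated in [4].

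**Proposition 3.** *(i) For $s>1/2$, Assumption 1 holds if $\mathcal F$ is the Korobov space on $[0,1]^d$ with any equivalent Hilbert norm, and $\omega$ has a density bounded above and away from zero.*

*(ii) For integer $s$ and uniform $\omega$, $k_s$ satisfies Assumption 2.*

*(iii) If $\Delta$ is the typical spacing of the sine process, scaled to have mean one, then*
$$\kappa_{1,1}=\frac{\pi^2}{12}\,\mathbb E\Delta^3.$$

Numerically, $\Delta$ has variance $0.17999$ and skewness $0.49706$ [7], so that $\mathbb E\Delta^3\approx1.578$. For $k_1$ and $g\equiv1$, we can now compare constants (see Appendix B.9).

| Nodes | $\lim\mathbb E\,\mathcal E_N(1)/\sigma_{N+1}$ |
|---|---|
| Uniform grid | $\pi^2/12\approx0.822$ |
| Projection DPP | $\kappa_{1,1}\approx1.298$ |
| Continuous volume sampling | $\pi^2/4\approx2.467$ |

This quantifies the advantage of the grid observed in [4]. It also shows that, in this example, the projection DPP has about half the mean squared error of volume sampling.

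### 5.2 Matérn kernels and non-uniform measures

The measure $\omega$ is *doubling* if $\omega(B(x,2r))\le C\omega(B(x,r))$ for all $x\in\mathcal X$ and $r>0$.

**Proposition 4.** *Let $s>d/2$.*

*(i) Assumption 1 holds if $\mathcal X$ is the closure of a bounded Lipschitz domain, $\mathcal F=H^s(\mathcal X)$ with any equivalent Hilbert norm, and $\omega$ is doubling.*

*(ii) Let $\omega$ be as in Assumption 2, and let $k(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}S(\xi)\,\mathrm d\xi$, where $S$ is even, continuous and positive, and $|\xi|^{2s}S(\xi)\to1$ at infinity. Then (9) holds.*

Part (i) allows singular measures, as well as densities that vanish or blow up, such as products of beta densities. Part (ii) covers all isotropic Matérn kernels, up to normalization. For these kernels, the full conclusion of Theorem 2 thus holds on every bounded Lipschitz domain, for every doubling density that is continuous and positive in the interior. Its first conclusion also covers the Gaussian measure on $\mathbb R^d$.

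## 6 Conclusion

Comparing the intensity of the DPP with the leverage function gives the eigenvalue rate for the rule of [4], in every moment and for irregular domains and measures. For Matérn-type kernels, the normalized error is asymptotically deterministic and its limit is universal. Evaluating $\kappa_{s,d}$ beyond $s=d=1$ and finding the true rate for the multivariate Gaussian kernel are left open.

## Appendix A. Scattered zeros, cutoffs, and a variance bound

This appendix gathers standard tools. Let $s>d/2$ and $u\in H^s(\mathbb R^d)$. Write $|u|_{s,Q}$ for the Sobolev–Slobodeckij seminorm on a cube $Q$. For non-overlapping cubes, $\sum_Q|u|_{s,Q}^2\le C|u|_s^2$. The index $j$ below is a non-negative integer.

If $Q$ has side $r$, the Bramble–Hilbert lemma for real $s$ [18] and the Sobolev embedding give a polynomial $P$ of degree less than $s$ such that
$$r^{d/2}\|u-P\|_{L^\infty(Q)}+\sum_{j<s}r^j\|\nabla^j(u-P)\|_{L^2(Q)}\le Cr^s|u|_{s,Q}.\tag{13}$$

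**Lemma 4** (cf. [15])**.** *There is $m_0=m_0(s,d)$ with the following property. If $u$ has a zero in each of the $m_0^d$ congruent subcubes of $Q$, then $\|\nabla^ju\|_{L^2(Q)}\le Cr^{s-j}|u|_{s,Q}$ for $j<s$.*

*Proof.* On $Q$ we have $\|\nabla^jP\|_\infty\le Cr^{-j}\|P\|_\infty$. Comparing each point with a zero in its subcube gives $\|P\|_\infty\le\|u-P\|_\infty+(C/m_0)\|P\|_\infty$. Take $m_0\ge2C$ and use (13). ∎

**Lemma 5.** *Let $0\le\vartheta\le1$ be smooth, with $|\nabla^j\vartheta|\le C_0h^{-j}$ for $j\le s+1$. Then, with $C=C(s,d,C_0)$,*
$$|\vartheta u|_s\le|u|_s+C\sum_{j<s}h^{j-s}\|\nabla^ju\|_{L^2(\operatorname{supp}\vartheta)}.$$

*Proof.* By scaling, take $h=1$. For integer $s$, this is Leibniz' rule. Otherwise, write $s=n+\theta$ with $0<\theta<1$, and let $v=\nabla^nu$. Then
$$|u|_s^2=|v|_\theta^2=c\iint|v(x)-v(y)|^2|x-y|^{-d-2\theta}\,\mathrm dx\,\mathrm dy.$$
The $H^1$ norm of $\nabla^n(\vartheta u)-\vartheta v$ is bounded by the sum in the statement. With $v'=|v|\mathbf 1_{\operatorname{supp}\vartheta}$, we also have
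$$|\vartheta v(x)-\vartheta v(y)|\le|v(x)-v(y)|+C\min(1,|x-y|)\big(v'(x)+v'(y)\big).$$
Minkowski's inequality concludes, since $\min(1,|z|)^2|z|^{-d-2\theta}$ is integrable. ∎

The next inequality is a form of the spectral gap of the down-up walk [1].

**Lemma 6.** *For a bounded measurable function $F$ of finite sets, $\operatorname{Var}F(\boldsymbol x)\le\mathbb E\sum_i\big(F(\boldsymbol x)-F(\boldsymbol x\setminus x_i)\big)^2$.*

*Proof.* Let $\Pi_i$ and $\Pi_i^\perp=\mathrm{Id}-\Pi_i$ act on the variable $x_i$. Then
$$\sum_i\Pi_i^\perp\psi_T=|T\setminus[N]|\,\psi_T.\tag{14}$$
The component of $F\psi$ along $\psi$ is $(\mathbb EF)\psi$, so $\operatorname{Var}F\le\sum_i\|\Pi_i^\perp(F\psi)\|^2$. Finally, $\Pi_i^\perp$ annihilates $F(\boldsymbol x\setminus x_i)\psi$. ∎

## Appendix B. Proofs of our results

### B.1 Proof of Proposition 1

The map $\Psi\mapsto(1+k(x_1,x_1))^{-1/2}\Psi(\boldsymbol x)(x_1)$ is bounded from $\mathcal F\otimes\mathbb L_2(\omega^{\otimes N})$ to $\mathbb L_2(\omega^{\otimes N})$, and it commutes with $\Pi_i$ for $i\ge2$. It annihilates $\Psi$, hence also the component of $\Psi$ in each eigenspace of $\sum_{i\ge2}\Pi_i^\perp$. By (14), the component with eigenvalue $n$ is $\Pi_1\Psi_n+\Pi_1^\perp\Psi_{n+1}$, where $\Psi_{N+1}=0$.

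Let $\delta_y$ evaluate the $\mathcal F$ factor at $y$, and put $\mathfrak K_y=\mathfrak K(y,\cdot)$. Since $\sqrt N(\Pi_1\Psi_n)(y,\cdot)=a(\mathfrak K_y)\Psi_n$, we obtain, for a.e. $y$,
$$\delta_y\,a(\mathfrak K_y)\Psi_n=-\sqrt N\,\delta_y(\Pi_1^\perp\Psi_{n+1})(y,\cdot).\tag{15}$$

*The tail bound.* Write $\Psi_1=\sum_me_m\otimes\Theta_m$, so that $\|\Psi_1\|_{\mathcal F}^2=\sum_m\|\Theta_m\|^2/\sigma_m$ and $\sum_m\|\Theta_m\|<\infty$. Integrating (15) in $y$, for $n=0$, gives
$$a(\Pi f_{[N]})\psi=-\sum_{m>N}a(e_m)\Theta_m.$$
The left side has norm $\|\Pi f_{[N]}\|_\omega$. By (6) and Cauchy–Schwarz, the right side has norm at most $\sum_{m>N}\|\Theta_m\|\le\sqrt{r_N}\|\Psi_1\|_{\mathcal F}$.

*The recursion.* Each index set at level $n$ misses exactly $n$ elements of $[N]$. Therefore
$$\int\|a(\mathfrak K_y)^*\Psi_n\|_t^2\,\mathrm d\omega(y)=\sum_{j\le N}\|a(e_j)^*\Psi_n\|_t^2=n\|\Psi_n\|_t^2.\tag{16}$$
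Antisymmetry and (14) give
$$N\|\Pi_1^\perp\Psi_{n+1}\|_t^2=(n+1)\|\Psi_{n+1}\|_t^2.\tag{17}$$
Applying (4) coefficientwise shows that $\|\delta_y\Theta\|^2\le q_t(y)\|\Theta\|_t^2$ for any $\mathcal F$-valued $\Theta$. Apply (6) to $\delta_y\Psi_n$ with $v=\mathfrak K_y$, and then use (15):
$$\mathfrak K(y,y)\|\delta_y\Psi_n\|^2\le q_{\tau_n}(y)\,\|a(\mathfrak K_y)^*\Psi_n\|_{\tau_n}^2+q_{\tau_{n+1}}(y)\,N\|(\Pi_1^\perp\Psi_{n+1})(y,\cdot)\|_{\tau_{n+1}}^2.$$
The first term on the right is absent for $n=0$, and the second for $n=N$.

Now use $q_{\tau_m}(y)\le\mathfrak K(y,y)/(3m)$, divide by $\mathfrak K(y,y)$, and integrate. The set where $\mathfrak K(y,y)=0$ causes no trouble, because $q_{\tau_1}(y)=0$, and thus $\delta_y=0$, a.e. on it. Put $c_n=\|\Psi_n\|_{\tau_n}^2$ for $n\in[N]$, and $c_0=c_{N+1}=0$. By (16) and (17),
$$\|\Psi_n\|_\omega^2\le\tfrac13(c_n+c_{n+1}),\qquad0\le n\le N.$$
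For $n\ge1$, adding $\tau_n\|\Psi_n\|_{\mathcal F}^2$ to both sides gives $c_n\le\frac32\tau_n\|\Psi_n\|_{\mathcal F}^2+\frac12c_{n+1}$. By iteration,
$$c_n\le\frac32\sum_{m=n}^N2^{n-m}\tau_m\|\Psi_m\|_{\mathcal F}^2.$$
Since $\|\Psi_0\|_\omega^2\le c_1/3$, and $\|\Psi_n\|_\omega^2\le c_n$ for $n\ge1$, (11) follows. ∎

### B.2 End of the proof of Theorem 1

Assume $\tau_N<\infty$, as (8) is void otherwise. Let $\Psi(\boldsymbol x)=\psi(\boldsymbol x)f_{\boldsymbol x}^{\otimes\ell}$, and let $\|\cdot\|_{(j)}$ use the norm of $\mathcal F$ on the first $j$ factors and that of $\mathbb L_2(\omega)$ on the others. The moment $m_\ell=\mathbb E\,\mathcal E_N(g)^\ell$ is finite, and (2) gives
$$m_\ell=\|\Psi\|_{(\ell)}^2=\langle\mathbb Ef_{\boldsymbol x}^{\otimes\ell},g^{\otimes\ell}\rangle\le\|\Psi_0\|_{(0)}\|g\|_\omega^\ell.$$

Expand all factors but the $j$-th in the basis $(e_m)$, which is orthogonal for both norms. Each coefficient is admissible. Summing (11) over the coefficients shows that (11) holds with $\|\cdot\|_{(j-1)}$ on the left and $\|\cdot\|_{(j)}$ on the right. Using this for $j=1,\dots,\ell$ gives
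$$\|\Psi_0\|_{(0)}^2\le(3/2)^{\ell-1}\sum_{1\le n_1\le\dots\le n_\ell\le N}2^{-n_\ell}\tau_{n_1}\cdots\tau_{n_\ell}\|\Psi_{n_\ell}\|_{(\ell)}^2.$$
The number of sequences with $n_\ell=n$ is $\binom{n+\ell-2}{\ell-1}\le3^{\ell-1}(3/2)^{n-1}$. Hence $\|\Psi_0\|_{(0)}^2\le5^\ell m_\ell\max_n(3/4)^n\tau_n^\ell$, and (8) follows. ∎

### B.3 Proof of Corollary 1

Let $\lambda=\sigma_{N+1}$ and $K=(4A)^{1/(1-\beta)}$. If $K\lambda>\sigma_1$, the upper bound follows from $\mathcal E_N(g)\le\sigma_1\|g\|_\omega^2$. Assume $K\lambda\le\sigma_1$. For $m>N$ we have $\frac{\sigma_m}{\sigma_m+K\lambda}\le\frac2K\frac{\sigma_m}{\sigma_m+\lambda}$. Thus
$$\mathfrak K(x,x)\ge q_{K\lambda}(x)-\tfrac2Kq_\lambda(x)\ge\big(A^{-1}K^{-\beta}-\tfrac2K\big)q_\lambda(x)=\tfrac2Kq_\lambda(x).\tag{18}$$
For $t\ge\sigma_1$, we have $q_t\le2(\sigma_1/t)q_{\sigma_1}$. With Assumption 1, this gives $q_t\le2A(\lambda/t)^\alpha q_\lambda$ for all $t\ge\lambda$. Therefore $\tau_n\le(3nAK)^{1/\alpha}\lambda$. Since $\max_n(3/4)^{n/\ell}n^{1/\alpha}\le C\ell^{1/\alpha}$, (8) gives the moment bound, and Markov's inequality gives the tail bound.

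For any $N$ nodes, $\mathcal E_N(e_m)/\sigma_m$ is the squared distance from $\sqrt{\sigma_m}e_m$ to a subspace of dimension at most $N$. These ratios thus sum to at least $N$ over $m\le2N$, and some $e_m$ has mean squared error at least $\lambda'/2$, where $\lambda'=\sigma_{2N+1}$.

It remains to show that $\lambda'\ge c\lambda$. This is clear if $K\lambda'>\sigma_1$. Otherwise, integrate (18) at rank $2N$ and use $\int q_\lambda\mathrm d\omega\ge N/2$, to get $2N\ge N(\lambda/\lambda')^\alpha/(KA)$. ∎

### B.4 Proof of Lemma 1

We follow Carleman's classical route from resolvents to spectral projections. Fix $t>0$, points $y_j$ and reals $c_j$, and let $\nu_N(f)=\sum_jc_jf(z_N+\varepsilon y_j)$. Then
$$\sup_{f\in\mathcal F}\frac{\nu_N(f)^2}{\|f\|_{t\lambda}^2}=\sum_m\frac{\nu_N(e_m)^2}{1+t\lambda/\sigma_m},$$
$$\sup_{u\in H^s}\frac{\nu_N(u)^2}{p(z)\|u\|_2^2+t\lambda|u|_s^2}=\frac{1}{(2\pi\varepsilon)^dp(z)}\int\frac{|\sum_jc_je^{i\xi\cdot y_j}|^2}{1+t|\xi|^{2s}/p(z)}\,\mathrm d\xi.$$
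Choose $\zeta$ equal to $1$ near $z$ and supported where $p$ is within a factor $1+\delta$ of $p(z)$. For large $N$, multiplication by $\zeta$ preserves $\nu_N$. By (9), it maps each variational problem to the other while multiplying the denominator by at most $1+\delta+\mathcal O(\lambda)$. As $\delta$ is arbitrary, the two suprema are asymptotically equivalent.

Let $\mathfrak m_N=\varepsilon^dp(z)\sum_m\nu_N(e_m)^2\delta_{\lambda/\sigma_m}$, and let $\mathfrak m$ be the image of $(2\pi)^{-d}|\sum_jc_je^{i\xi\cdot y_j}|^2\mathrm d\xi$ under $\xi\mapsto|\xi|^{2s}/p(z)$. We have shown that
$$\int\frac{\mathrm d\mathfrak m_N(v)}{1+tv}\to\int\frac{\mathrm d\mathfrak m(v)}{1+tv}\qquad\text{for every }t>0.$$
By the continuity theorem for Stieltjes transforms, $\mathfrak m_N\to\mathfrak m$ vaguely on $[0,\infty)$. The measure $\mathfrak m$ has no atoms, and
$$\mathfrak m_N([0,1))\le\varepsilon^dp(z)\sum_{n\le N}\nu_N(e_n)^2\le\mathfrak m_N([0,1]).$$
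So the middle term tends to $\mathfrak m([0,1])$, and polarization gives the claimed limit. Since $z_N\to z$ was arbitrary, the convergence on the diagonal is uniform on compact sets. ∎

### B.5 Proof of Lemma 2

Fix $\zeta$ as in (9), equal to $1$ on $\operatorname{supp}g$. If $u$ vanishes at the nodes, so does $\zeta u$, and $\langle\zeta u,g\rangle_\omega=\int\phi u$. Since $\gamma/\lambda\to\infty$, the first claim follows from (2) and (9).

For the second claim, let $f$ attain the maximum in (2), with $\langle f,g\rangle_\omega\ge0$, and put $u=\zeta f$. Then $\int\phi u=\mathcal E_N(g)^{1/2}$. By (2) and (7),
$$\mathbb E\|f\|_\omega^2\le\sum_m\mathbb E\,\mathcal E_N(e_m)\le\sum_m\min(\sigma_m,r_N)\to0.$$
Hence (9) gives $|u|_s\le1+o_{\mathbb P}(1)$. We shall cut $u$ off near the large holes of the design, using good cubes as in [12].

*Good cubes.* Call a cube good if each of its $m_0^d$ subcubes contains a node or a point outside $\operatorname{supp}\zeta$. Lemma 4 applies to $u$ on good cubes. By (5) and Lemma 1, for large $N$, any given cube of side $R\varepsilon$ is bad with probability at most $Ce^{-cR^d}$, uniformly in $R\ge1$.

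Let $\varrho(x)=2^j$, where $j\ge0$ is the first index such that $x$ lies in a good cube of the grid of mesh $2^j\varepsilon$. Every moment of $\varrho(x)$ is bounded uniformly in $x$ and in large $N$. Summing Lemma 4 over the good cubes of each grid gives
$$\int u^2\varrho^{-2s-1}\le C\sum_{j\ge0}2^{-j(2s+1)}(2^j\varepsilon)^{2s}|u|_s^2\le C\lambda|u|_s^2.\tag{19}$$

*The cutoff.* Fix $R\ge1$ and let $W$ be the union of the bad cubes in the grid of mesh $R\varepsilon$. Let $\vartheta$ be the indicator of $\{\operatorname{dist}(\cdot,W)>2R^2\varepsilon\}$, mollified at radius $R^2\varepsilon$. Its support is covered by good cubes of this grid. Lemma 4, and Lemma 5 with $h=R^2\varepsilon$, give
$$|\vartheta u|_s\le\Big(1+C\sum_{j<s}R^{j-s}\Big)|u|_s,\qquad\|\vartheta u\|_2\le CR^s\lambda^{1/2}|u|_s.$$
Since $\vartheta u$ vanishes at the nodes,
$$\int\phi\vartheta u\le\Big(1+C\sum_{j<s}R^{j-s}+CR^s\gamma^{1/2}\Big)|u|_s\,J_{\gamma/\lambda}(\phi,\boldsymbol x)^{1/2}.\tag{20}$$

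*The remainder.* By (19) and Cauchy–Schwarz,
$$\Big(\int\phi(1-\vartheta)u\Big)^2\le C\lambda|u|_s^2\int\phi^2\varrho^{2s+1}\mathbf 1_{\{\vartheta\ne1\}}.\tag{21}$$
A union bound gives $\mathbb P(\vartheta(x)\ne1)\le CR^de^{-cR^d}$. The last integral in (21) thus has expectation at most $C(R^de^{-cR^d})^{1/2}$. Choose $R$ large, apply Markov's inequality to this integral, and then take $\gamma$ small in (20). The claim follows. ∎

### B.6 Proof of Lemma 3

For a weight $\mathsf w$, write $\|v\|_{\mathsf w}^2=(2\pi)^{-d}\int\mathsf w|\hat v|^2$. Put $\chi^z=\chi_L(\cdot-z)$ and $\pi_L=(2\pi)^{-d}|\hat\chi_L|^2$, an even probability density. Plancherel's theorem in $z$ gives
$$\int\|\chi^zv\|_{\mathsf w}^2\,\mathrm dz=\|v\|_{\mathsf w*\pi_L}^2.$$
Let $w(\xi)=|\xi|^{2s}+\gamma$. The function $w^{1/(2s)}$ is $1$-Lipschitz and at least $\gamma^{1/(2s)}$. So $w(\xi+\xi')/w(\xi)$ and its inverse are at most $(1+|\xi'|\gamma^{-1/(2s)})^{2s}$. Therefore
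$$\int\|\chi^zv\|_{\mathsf w}^2\,\mathrm dz\le\eta\|v\|_{\mathsf w}^2\qquad\text{for }\mathsf w\in\{w,1/w\}.\tag{22}$$

By Hilbert space duality, $J_\gamma(\phi,Y)=\min_\nu\|\phi-\nu\|_{1/w}^2$, over signed measures $\nu$ on $Y$. For the optimal $\nu$, the measure $\chi^z\nu$ is carried by $Y\cap B(z,L)$. Applying (22) to $v=\phi-\nu$ gives the right-hand inequality of the lemma.

For the left-hand one, let $u$ attain $J_\gamma(\phi,Y)$. Then
$$\Big|\int\phi u\Big|=\Big|\iint(\chi^z\phi)(\chi^zu)\,\mathrm dx\,\mathrm dz\Big|\le\int J_\gamma\big(\chi^z\phi,Y\cap B(z,L)\big)^{1/2}\|\chi^zu\|_w\,\mathrm dz.$$
Conclude by Cauchy–Schwarz and (22). ∎

### B.7 Proof of Proposition 2

*The mean.* Fix $z\in\Omega$ and let $b=p(z)^{1/(2s)}$. By Lemma 1 and Hadamard's inequality, the Lebesgue correlation functions $\rho_n$ of $Y_z$ are bounded by $C^n$ and converge pointwise to those of $b^{-1}\Xi\cap B(0,L)$. For a bounded measurable $F$, Möbius inversion gives
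$$\mathbb EF(Y_z)=\sum_{n\ge0}\frac1{n!}\int_{B(0,L)^n}\tilde F\rho_n,\qquad\tilde F(U)=\sum_{V\subset U}(-1)^{|U\setminus V|}F(V).$$
Since $|\tilde F(U)|\le2^{|U|}\|F\|_\infty$, dominated convergence applies. Taking $F=J_\gamma(\chi_L,\cdot)\le1/\gamma$ and dilating by $b$, we get
$$\mathbb EJ_\gamma(\chi_L,Y_z)\to p(z)^{-1}\kappa\big(\gamma/p(z),bL\big).$$

The map $J_\gamma(\cdot,Y)^{1/2}$ is a seminorm bounded by $\gamma^{-1/2}\|\cdot\|_2$, and $\phi$ is uniformly continuous. So the integrand of $F_N$ equals $\phi(z)^2J_\gamma(\chi_L,Y_z)+o(1)$, uniformly. It is bounded, and vanishes unless $z$ is within $\varepsilon L$ of $\operatorname{supp}g$. Hence $\mathbb EF_N\to I(\gamma,L)$.

*The variance.* Removing a node changes $F_N$ by at most $C\varepsilon^d$, and only if that node is within $2\varepsilon L$ of $\operatorname{supp}g$. By Lemma 1, the expected number of such nodes is at most $C\varepsilon^{-d}$. Lemma 6 gives $\operatorname{Var}F_N\le C\varepsilon^d\to0$. ∎

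### B.8 Proof of Theorem 2

Let $g\in C_c(\Omega)$ and $Z_N=\mathcal E_N(g)/\lambda$. Define
$$Z_-=\sup\{c:\mathbb P(Z_N<c)\to0\},\qquad Z_+=\inf\{c:\mathbb P(Z_N>c)\to0\},$$
so that $0\le Z_-\le Z_+\le\infty$. Lemma 2, (12) and Proposition 2 give two facts. First,
$$Z_-\ge I(\gamma,L)/\eta\qquad\text{for all }\gamma,L.\tag{23}$$
Second, for every $\delta>0$, all small enough $\gamma$ and all $L$,
$$\limsup_N\mathbb P\Big(Z_N^{1/2}>(1+\delta)\big(\eta I(\gamma,L)\big)^{1/2}+2\delta\Big)\le\delta.$$
Taking $\delta=1/2$ shows that $Z_-<\infty$. Along any sequence with $\gamma\to0$ and $\gamma L^{2s}\to\infty$, the two facts give
$$Z_+\le\liminf I(\gamma,L)\le\limsup I(\gamma,L)\le Z_-.$$
Thus $I(\gamma,L)$ has a finite limit, and $Z_N$ converges to it in probability.

Apply this first to the uniform measure on $[0,1]^d$, with $S(\xi)=(1+|\xi|^2)^{-s}$ in Proposition 4(ii) and $g\ne0$. There $I(\gamma,L)=\kappa(\gamma,L)\|g\|_\omega^2$, so $\kappa_{s,d}$ exists, is finite, and does not depend on $\chi$. It is positive by (23): indeed $\kappa(\gamma,L)>0$, because $\chi_L$ is not a finite combination of Dirac masses.

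In the general case, $p$ is bounded above and away from zero on $\operatorname{supp}g$. Hence $\kappa(\gamma/p,Lp^{1/(2s)})\to\kappa_{s,d}$ uniformly there, which proves (10).

Finally, suppose that Assumption 1 also holds. By (2), $\mathcal E_N^{1/2}$ is a seminorm, so Corollary 1 gives
$$\mathbb E\big(\mathcal E_N(g)^{1/2}-\mathcal E_N(g')^{1/2}\big)^2\le C\lambda\|g-g'\|_\omega^2.$$
As $C_c(\Omega)$ is dense in $\mathbb L_2(\omega)$, (10) extends to every $g$. Corollary 1 also bounds every moment of $Z_N$ uniformly in $N$, which gives convergence in each $L^\ell$. ∎

### B.9 Proof of Proposition 3

(i) For the Korobov kernel and the uniform measure, $q_t$ is constant in $x$. The usual count of lattice points in a hyperbolic cross gives $q_t\asymp t^{-1/(2s)}\log^{d-1}(2+1/t)$ for $t$ in any bounded range. By (4), an equivalent norm and a density bounded above and below change $q_t$ by bounded factors. So Assumption 1 holds with $\alpha=1/(2s)$ and any $\beta\in(\alpha,1)$.

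(ii) After normalization, $\|f\|_{\mathcal F}^2=\int_0^1|f^{(s)}|^2+c(\int_0^1f)^2$. Then (9) follows from Leibniz' rule and the interpolation inequality $\|f^{(j)}\|_2\le\delta\|f^{(s)}\|_2+C_\delta\|f\|_2$, for $j<s$.

(iii) Let $G_Y$ be the Green function of $\gamma-\mathrm d^2/\mathrm dx^2$ on $\mathbb R\setminus Y$, with Dirichlet conditions. Then $J_\gamma(\phi,Y)=\iint\phi(x)\phi(y)G_Y(x,y)$, and $0\le G_Y(x,y)\le e^{-\sqrt\gamma|x-y|}/(2\sqrt\gamma)$. By stationarity and dominated convergence,
$$\kappa(\gamma,L)=\iint\chi(z)\chi(z+h/L)\,\mathbb EG_{\Xi\cap B(-Lz,L)}(0,h)\,\mathrm dz\,\mathrm dh\xrightarrow[L\to\infty]{}\mathbb E\int G_\Xi(0,h)\,\mathrm dh.$$
As $\gamma\downarrow0$, the inner integral increases to $ab/2$, where $(-a,b)$ is the gap of $\Xi$ containing $0$. The process has intensity $1/\pi$ and typical gap $\pi\Delta$. The Palm inversion formula gives
$$\kappa_{1,1}=\frac1\pi\,\mathbb E\int_0^{\pi\Delta}\frac{x(\pi\Delta-x)}2\,\mathrm dx=\frac{\pi^2}{12}\mathbb E\Delta^3.\qquad∎$$

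*The other entries of the table.* The eigenvalues of $k_1$ are $1$ and, twice each, $1/(2m^2)$. Thus $\sigma_{N+1}\sim2/N^2$. On the grid, the optimal weights are equal, and the squared error is asymptotic to $\sum_m(mN)^{-2}=\pi^2/(6N^2)$.

For volume sampling, the exact formula of [5] gives the mean squared error $b_N/(b_N+b_{N-1})$, where
$$\sum_Nb_Nz^N=\prod_{m\ge1}\Big(1+\frac z{2m^2}\Big)^2=\frac{\cosh(\pi\sqrt{2z})-1}{\pi^2z}.$$
So $b_N=2(2\pi^2)^N/(2N+2)!$, and this error is asymptotic to $\pi^2/(2N^2)$.

### B.10 Proof of Proposition 4

(i) Let $V(r)=\omega(B(x,r))$ for $r\le1$. All constants below are uniform in $x\in\mathcal X$. By the cone condition, $B(x,r)\cap\mathcal X$ contains a ball $B'$ of radius $c_0r$. By doubling, any ball inside $B'$ with radius comparable to $r$ has mass comparable to $V(r)$. One such ball is disjoint from $B(x,c_0r/4)$, so $V(c_0r/4)\le(1-c)V(r)$. Iterating this inequality and the doubling inequality gives $0<D'\le D$ such that
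$$c(r/r')^{D'}\le V(r)/V(r')\le C(r/r')^D,\qquad r'\le r\le1.\tag{24}$$

For $t\le\sigma_1$, let $r$ be the largest dyadic radius in $(0,1]$ with $r^{2s-d}V(r)\le t$. By doubling, and since $V(1)\ge c$, we have $t\asymp r^{2s-d}V(r)$. We claim that $q_t(x)\asymp1/V(r)$.

For the lower bound, take a bump $f$ of height one and radius $r$ centred at $x$. It has $\|f\|_\omega^2\le V(r)$ and $\|f\|_{\mathcal F}^2\le Cr^{d-2s}$, and we use (4).

For the upper bound, extend $f\in\mathcal F$ to $\mathbb R^d$. By (13), there is a polynomial $P$ of degree less than $s$ with $|f-P|\le Cr^{s-d/2}\|f\|_{\mathcal F}$ on $B(x,r)$. By equivalence of norms on polynomials, $\sup_{B'}|P|\ge c|P(x)|$ and $\sup_{B'}|\nabla P|\le Cr^{-1}\sup_{B'}|P|$. Hence $|P|\ge c|P(x)|$ on a ball inside $B'$ with radius comparable to $r$, and $V(r)P(x)^2\le C\int_{B(x,r)}P^2\,\mathrm d\omega$. It follows that
$$V(r)f(x)^2\le C\|f\|_\omega^2+CV(r)r^{2s-d}\|f\|_{\mathcal F}^2\le C\|f\|_t^2,$$
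which proves the claim.

If $t'\le t$ corresponds to the radius $r'$, then $q_{t'}(x)/q_t(x)\asymp V(r)/V(r')$ and $t/t'\asymp(r/r')^{2s-d}V(r)/V(r')$. By (24), Assumption 1 holds with
$$\alpha=\frac{D'}{D'+2s-d},\qquad\beta=\frac D{D+2s-d}.$$

(ii) The norm $\|f\|_{\mathcal F}$ is the least value of $\|u\|_{1/S}$ over extensions $u$ of $f$, in the notation of Appendix B.6, and $\|\cdot\|_{1/S}$ is equivalent to the $H^s$ norm. Since $1/S\le(1+\delta)|\xi|^{2s}+C_\delta$, the second inequality of (9) follows from Lemma 5 and the bound $\|\nabla^ju\|_2\le\delta|u|_s+C_\delta\|u\|_2$, for $j<s$.

For the first inequality, note that $|\zeta f|_s\le C\|f\|_{\mathcal F}$. It is therefore enough to prove that $\limsup|\zeta f_n|_s\le1$ whenever $\|f_n\|_{\mathcal F}=1$ and $\|f_n\|_\omega\to0$. Such a sequence tends weakly to $0$ in $\mathcal F$, because $\mathcal F$ embeds injectively in $\mathbb L_2(\omega)$. Its minimal extensions $u_n$ then tend weakly to $0$ in $H^s(\mathbb R^d)$.

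Split $u_n=v_n+v_n'$ into the frequencies $|\xi|\le R$ and $|\xi|>R$. The sequence $v_n$ tends weakly to $0$ in every Sobolev space. By Rellich's theorem, $|\zeta v_n|_s\to0$ and $\|\nabla^jv_n'\|_{L^2(\operatorname{supp}\zeta)}\to0$ for $j<s$. Lemma 5 gives
$$\limsup_n|\zeta f_n|_s^2\le\limsup_n|v_n'|_s^2\le\sup_{|\xi|>R}|\xi|^{2s}S(\xi),$$
and the right side tends to $1$ as $R\to\infty$. ∎
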